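\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\rea}{\mathbb{R}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\caly}{\mathcal{Y}}
\newcommand{\thf}{\hat\theta_{\mathtt{FCT}}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}

\title{A Short Proof of Global Regulation for an Observer-based PI Passivity-based Controller of Strictly Dissipative Power Converters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bobtsov, Ortega, Nikolaev and He combined a PI passivity-based controller with a finite-time observer to regulate switched power converters by output feedback. We give a short, self-contained proof of their global regulation theorem in its original setting: an averaged, unsaturated model with known parameters and a positive definite dissipation matrix. The proof applies one energy inequality twice and does not use the finite-time convergence of the observer. For positive definite integral gain, it gives boundedness and regulation from all initial conditions, with \emph{no excitation assumption}. We also verify the finite-time property in a few lines. That property does need excitation, together with a sign correction and a consistent (for instance, zero) initialization of two filters. Finally, we determine the singular integral gains for which regulation holds.
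\end{abstract}

\section{Introduction}
\label{sec1}

The PI passivity-based controller (PI-PBC) of Hernandez-Gomez \emph{et al.} \cite{HER} drives a power converter to a prescribed equilibrium using the whole state. Bobtsov \emph{et al.} \cite{BOB} replaced the state by the output of a generalized parameter estimation-based observer (GPEBO) \cite{GPEBO}. The parameters of this observer are updated by dynamic regressor extension and mixing (DREM) \cite{ARA}, in a version with finite convergence time (FCT), see \cite{DREM}. Two results are stated in \cite{BOB}, both under an excitation assumption. Proposition 2 says that the estimate is exact after a time $t_c$. Proposition 3, which is the theorem announced in the title of that paper, says that the closed loop is bounded and achieves global regulation.

The proof of this theorem in \cite{BOB} is a chain of reductions. One derives a linear regression, turns it into scalar regressions, solves the parameter error equation, and uses excitation to obtain exactness at $t_c$. One then needs the loop to have no escape time before $t_c$, which is invoked without proof. From $t_c$ on, the state-feedback theorem of \cite{HER} is applied. We know of no other argument for this loop; the later discussions in \cite[Remark 6]{ZON} and \cite[Section 4.2]{BOOST} also rest on finite-time convergence.

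The proof given here, which consists of Subsection \ref{subsec22} and the proofs of Propositions \ref{pro1} and \ref{pro3}, has the following features.
\begin{enumerate}[{\bf F1}]
\item It never identifies the parameter. The parameter estimate reaches the controller through a matrix that decays exponentially for \emph{every} input, so it only has to be bounded. The regressions, the parameter error equation and the excitation assumption all drop out.
\item It does not split time at $t_c$. One differential inequality excludes finite escape and yields boundedness and convergence. The theorem of \cite{HER} is not invoked, and neither is an invariance principle or a cascade theorem.
\item It covers every initial condition allowed in \cite[Proposition 3]{BOB}. An argument through finite-time convergence cannot do so, since the estimate need not become exact when the observer filters are initialized arbitrarily (Subsection \ref{subsec51}).
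\end{enumerate}
As in \cite{BOB}, the model is unsaturated, its parameters are known and its dissipation matrix is positive definite. We also take the integral gain positive definite. The statement in \cite{BOB} allows a semidefinite gain, but the proof there inverts it, and the claim can fail for singular gains. Proposition \ref{pro4} proves it for all singular gains for which it is true. The finite-time property is recovered in Proposition \ref{pro2}, with the sign and the filter initialization that the proof in \cite{BOB} tacitly uses; as printed there, it is false.

The tools are known, and come from the following sources.
\begin{enumerate}[{\bf T1}]
\item The use of the energy of the increment goes back to Sanders and Verghese \cite{SAN}, and the closed-loop storage function is that of \cite{HER}. The decay of the transition matrix is shown in \cite{BOB}, where it serves to bound the observer signals. We rederive these facts below.
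\item Absorbing an integrable perturbation in the logarithm of a storage function is a standard device for cascaded systems, see \cite{PAN}.
\end{enumerate}
The closest work in spirit is that of Jaafar \emph{et al.} \cite{JAA}. They showed that an asymptotically convergent observer can preserve the stability of the PI-PBC, using a different, reduced-order observer and a class of converters defined by a linear matrix inequality. Sacchelli \emph{et al.} \cite{SAC} used dissipativity in place of uniform observability for output feedback with a Luenberger observer. What we add is the observation that the estimator of \cite{BOB} is bounded unconditionally, and that this suffices for the regulation theorem.

Section \ref{sec2} contains the model, the controller and the energy inequality. The observer is treated in Section \ref{sec3} and the closed loop in Section \ref{sec4}. Section \ref{sec5}, which the main proof does not use, examines the hypotheses, and Section \ref{sec6} concludes.

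\medskip
\noindent{\bf Notation.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\adj$ for the adjugate and $\im$ for the range. The letter $c$ stands for positive constants that may change from line to line. They depend on the model, the set point, the gains and the initial conditions, but not on the time interval $[0,T)$ under consideration. The notation $f=O(e^{-at})$ means that $|f(t)|\le ce^{-at}$ on all of $[0,T)$.

\section{The PI-PBC of \cite{HER} and the Regulation Problem}
\label{sec2}

The averaged converter model is
\begin{equation}
\label{sys}
\dot x=\Lambda(u)x+B(u),\qquad y_m=Cx,
\end{equation}
with state $x\in\rea^n$, input $u\in\rea^m$, measurement $y_m\in\rea^p$, and
\[
\Lambda(u):=\Big(J_0+\sum_{i=1}^m J_iu_i-R\Big)Q,\qquad
B(u):=\Big(G_0+\sum_{i=1}^m G_iu_i\Big)E .
\]
Here $J_i=-J_i^\top$, $R=R^\top>0$, $Q=Q^\top>0$ and $G_i$ are $n\times n$ matrices, and $E\in\rea^n$. All of them are constant and known. The stored energy is $H(x):=\frac12x^\top Qx$. No condition is imposed on the known matrix $C\in\rea^{p\times n}$.

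\medskip
\noindent{\bf Control Objective.} Let $x^\star\in\rea^n$ and $u^\star\in\rea^m$ satisfy
\begin{equation}
\label{equ}
\Lambda(u^\star)x^\star+B(u^\star)=0 .
\end{equation}
We say that a controller achieves \emph{global regulation} if every closed-loop solution exists on $[0,\infty)$, is bounded, and satisfies $\lim_{t\to\infty}x(t)=x^\star$.

\subsection{The controller}
\label{subsec21}

Let $g\in\rea^{n\times m}$ be the constant matrix whose $i$-th column is $J_iQx^\star+G_iE$; it is denoted $G_N(x^\star)$ in \cite{BOB}. Put $\calc:=g^\top Q$. Driven by a state estimate $\hat x$, the PI-PBC is
\begin{equation}
\label{pi}
\hat y=\calc(\hat x-x^\star),\qquad \dot x_c=\hat y,\qquad u=-K_P\hat y-K_Ix_c ,
\end{equation}
with symmetric $m\times m$ gains $K_P$ and $K_I$. The controller of \cite{HER} is the case $\hat x=x$.

\subsection{An energy inequality}
\label{subsec22}

Since $R>0$, we can fix $a>0$ such that $QRQ\ge aQ$. By skew-symmetry of the $J_i$, we have $z^\top Q\Lambda(u)z=-z^\top QRQz\le-2aH(z)$ for all $z$ and $u$. Therefore, whatever the input,
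\begin{equation}
\label{ene}
\dot z=\Lambda(u)z+v\quad\Longrightarrow\quad \frac{d}{dt}H(z)\le-2aH(z)+z^\top Qv .
\end{equation}
We apply \eqref{ene} once to the observer and once to the regulation error.

\section{Observer Analysis}
\label{sec3}

Given $\lambda>0$, $\gamma>0$ and $\mu\in(0,1)$, the observer of \cite{BOB} is
\begin{subequations}
\label{obs}
\begin{align}
\dot\xi&=\Lambda(u)\xi+B(u),\\
\dot\Phi&=\Lambda(u)\Phi,\qquad \Phi(0)=I_n,\\
\dot Y&=-\lambda Y+s\lambda\Phi^\top C^\top(y_m-C\xi),\label{doty}\\
\dot\Omega&=-\lambda\Omega+\lambda\Phi^\top C^\top C\Phi,\label{dotome}\\
\dot\omega&=-\gamma\Delta^2\omega,\qquad\omega(0)=1,\label{dotw}\\
\dot{\hat\theta}&=\gamma\Delta(\caly-\Delta\hat\theta),\label{dotthe}
\end{align}
\end{subequations}
where $\caly:=\adj(\Omega)Y$ and $\Delta:=\det\Omega$. Its output is
\begin{equation}
\label{hatx}
\hat x=\xi+\Phi\thf,\qquad
\thf:=\frac{\hat\theta-\omega_c\hat\theta(0)}{1-\omega_c},\qquad
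\omega_c:=\min\{\omega,1-\mu\}.
\end{equation}
The sign $s=\pm1$ in \eqref{doty} is printed as $-1$ in \cite{BOB}, while the proof there uses $+1$. Unless stated otherwise we allow both signs, and the initial values $\xi(0),Y(0),\hat\theta(0)\in\rea^n$ and $\Omega(0)\in\rea^{n\times n}$ are arbitrary. Decreasing $a$ if necessary, we assume $a<\lambda$.

In this section $u$ is any measurable, locally bounded input on an interval $[0,T)$ with $T\le\infty$. For such an input, \eqref{sys} and \eqref{obs} form a cascade of linear differential equations, so their solution exists on $[0,T)$.

\subsection{Convergence without excitation}
\label{subsec31}

\begin{proposition}
\label{pro1}
For the system \eqref{sys} with $R>0$ and the observer \eqref{obs}, \eqref{hatx}, the signals $x-\xi$, $\Phi$, $Y$, $\Omega$, $\omega$, $\hat\theta$ and $\thf$ are bounded on $[0,T)$, and
\[
\hat x-x=O(e^{-at}).
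\]
The bounds do not depend on $u$ or $T$.
\end{proposition}

\begin{proof}
The signal $x-\xi$ and the columns of $\Phi$ solve $\dot z=\Lambda(u)z$, so they are $O(e^{-at})$ by \eqref{ene}. Since $y_m-C\xi=C(x-\xi)$, the inputs of the filters \eqref{doty} and \eqref{dotome} are $O(e^{-at})$. As $\lambda>a$, so are $Y$ and $\Omega$, and hence also $\caly$. Completing the square in \eqref{dotthe} gives
\[
\frac{d}{dt}|\hat\theta|^2=\frac\gamma2|\caly|^2-\frac\gamma2|\caly-2\Delta\hat\theta|^2\le ce^{-2at},
\]
so $\hat\theta$ is bounded. By \eqref{dotw}, $0<\omega\le1$. Thus $0<\omega_c\le1-\mu$, and $\thf$ is bounded. Finally, $\hat x-x=\Phi\thf-(x-\xi)=O(e^{-at})$.
\end{proof}

\subsection{Finite convergence time}
\label{subsec32}

Section \ref{sec4} does not depend on this subsection, whose purpose is to recover the observer result of \cite{BOB}. We take $T=\infty$ and impose the excitation condition of that paper.

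\begin{assumption}
\label{ass1}
For some $t_c>0$, $\ \gamma\int_0^{t_c}\Delta^2(\tau)\,d\tau\ge-\ln(1-\mu)$.
\end{assumption}

\begin{proposition}
\label{pro2}
In the setting of Proposition \ref{pro1}, put $\theta:=x(0)-\xi(0)$. Let $s=1$ and $Y(0)=\Omega(0)\theta$; the latter holds for every $\theta$ if $Y(0)=0$ and $\Omega(0)=0$. Under Assumption \ref{ass1},
\[
\hat x(t)=x(t)\qquad\text{for all } t\ge t_c .
\]
If $x$ is bounded, then so are all signals of the observer.
\end{proposition}

\begin{proof}
The three signals
\[
z_1:=x-\xi-\Phi\theta,\qquad z_2:=Y-\Omega\theta,\qquad z_3:=\hat\theta-\omega\hat\theta(0)-(1-\omega)\theta
\]
vanish at $t=0$. Since $\adj(\Omega)\Omega=\Delta I_n$, they solve the homogeneous linear system
\[
\dot z_1=\Lambda(u)z_1,\qquad
\dot z_2=-\lambda z_2+\lambda\Phi^\top C^\top Cz_1,\qquad
\dot z_3=-\gamma\Delta^2z_3+\gamma\Delta\adj(\Omega)z_2,
\]
so they vanish identically. For $t\ge t_c$, Assumption \ref{ass1} and \eqref{dotw} give $\omega\le1-\mu$, that is, $\omega_c=\omega$. Then $z_3=0$ reads $\thf=\theta$, and $z_1=0$ reads $\hat x=x$. Boundedness follows from Proposition \ref{pro1}.
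\end{proof}

\begin{remark}
\label{rem1}
The identities $z_i=0$ are those of \cite{BOB,GPEBO,DREM}; we have only condensed their derivation into one uniqueness argument. The hypothesis $Y(0)=\Omega(0)\theta$ is the value at $t=0$ of the identity $Y=\Omega\theta$, on which the proof in \cite{BOB} relies. Boundedness of $x$ is assumed there as well \cite[Remark 2]{BOB}.
\end{remark}

\section{Observer-based PI-PBC}
\label{sec4}

The next statement is the regulation theorem \cite[Proposition 3]{BOB}, with Assumption \ref{ass1} removed.

\begin{proposition}
\label{pro3}
Let $R>0$, $K_P\ge0$ and $K_I>0$, and connect the system \eqref{sys} to the controller \eqref{pi} and the observer \eqref{obs}, \eqref{hatx}, with either sign $s$. For all values of $x(0)$, $x_c(0)$, $\xi(0)$, $Y(0)$, $\Omega(0)$ and $\hat\theta(0)$, the closed-loop solution exists on $[0,\infty)$, is bounded, and satisfies $\lim_{t\to\infty}x(t)=x^\star$.
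\end{proposition}

\begin{proof}
With $\hat\theta(0)$ regarded as a constant in \eqref{hatx}, the closed-loop vector field is locally Lipschitz. Let $[0,T)$ be the maximal interval of existence. By Proposition \ref{pro1}, $d:=\calc(\hat x-x)=O(e^{-at})$ on this interval.

Put $\tilde x:=x-x^\star$, $\tilde y:=\calc\tilde x$ and $\tilde x_c:=x_c-x_c^\star$, where $K_Ix_c^\star=-u^\star$. By \eqref{equ}, $\Lambda(u)x^\star+B(u)=g(u-u^\star)$. Hence \eqref{sys} and \eqref{pi} become
\begin{equation}
\label{err}
\dot{\tilde x}=\Lambda(u)\tilde x-g\big[K_P(\tilde y+d)+K_I\tilde x_c\big],\qquad
\dot{\tilde x}_c=\tilde y+d .
\end{equation}
Let $W:=H(\tilde x)+\frac12\tilde x_c^\top K_I\tilde x_c$. Applying \eqref{ene} to $\tilde x$ and using $\tilde x^\top Qg=\tilde y^\top$, we get
\begin{align}
\dot W&\le-2aH(\tilde x)-\tilde y^\top K_P\tilde y+(K_I\tilde x_c-K_P\tilde y)^\top d\nonumber\\
&\le-2aH(\tilde x)+ce^{-at}(1+W),\label{key}
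\end{align}
because $|K_I\tilde x_c-K_P\tilde y|\le c\sqrt W\le c(1+W)$.

By \eqref{key}, $\frac{d}{dt}\ln(1+W)\le ce^{-at}$. Thus $W$, and with it $x$ and $x_c$, are bounded on $[0,T)$. By Proposition \ref{pro1} the whole closed-loop state is then bounded, so $T=\infty$.

Integrating \eqref{key} now shows that $h:=H(\tilde x)$ is integrable on $[0,\infty)$. Its derivative is bounded, being a continuous function of the bounded state. So $\frac{d}{dt}h^2=2h\dot h$ is integrable, and $h$ has a limit. As $h$ is integrable, this limit is zero.
\end{proof}

\begin{remark}
\label{rem2}
The only property of $\thf$ used in the estimates is its boundedness. The same proofs therefore give global regulation with $\hat x=\xi+\Phi\hat\theta$, a case left open in \cite[Remark 5]{BOB}, and with $\hat x=\xi$. One obstacle noted there is that the estimation error is multiplied by a state-dependent matrix. In \eqref{err} all bilinear terms stay inside $\Lambda(u)\tilde x$, where they contribute no energy, and $d$ has constant coefficients. Taking $d=0$ gives the state-feedback theorem of \cite{HER} for $R>0$.
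\end{remark}

\section{An Example and the Case of Singular Integral Gain}
\label{sec5}

\subsection{Why the printed hypotheses must be amended}
\label{subsec51}

Take $n=2$, $m=p=1$, $Q=R=G_1=I_2$, $J_0=J_1=G_0=0$ and $E=C^\top=(1,0)^\top$, so that
\[
\dot x_1=-x_1+u,\qquad \dot x_2=-x_2,\qquad y_m=x_1 .
\]
Let $\Omega(0)=I_2$. Then $\Phi=e^{-t}I_2$, the continuous function $\Delta$ depends on neither $u$ nor $\gamma$, and $\Delta(0)=1$. Hence Assumption \ref{ass1} holds for large $\gamma$.

\emph{Filter initialization.} Let $u=0$, and consider two plant trajectories whose initial states differ only in $x_2(0)$. They never meet, yet they produce the same $y_m$ and hence the same $\hat x$. So the estimate cannot become exact for both, and Proposition \ref{pro2} does not extend to arbitrary $Y(0)$ and $\Omega(0)$.

\emph{Integral gain.} Let $x^\star=E$, $u^\star=1$ and $K_P=K_I=0$. Then $u=0$ and $x(t)\to0\ne x^\star$. So Proposition \ref{pro3} does not extend to all $K_I\ge0$, even under Assumption \ref{ass1}.

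\emph{Sign.} For a general system \eqref{sys}, let $s=-1$, $Y(0)=0$ and $\Omega(0)=0$, and suppose that Assumption \ref{ass1} holds. The proof of Proposition \ref{pro2}, with $-\theta$ in place of $\theta$ in $z_2$ and $z_3$, gives $\hat x-x=-2\Phi\theta$ for $t\ge t_c$. This is nonzero unless $\theta=0$.

\subsection{Singular integral gains}
\label{subsec52}

The only obstruction for a singular gain is that the integrator may be unable to supply an equilibrium input. The proof below adapts the cross term that Zonetti \emph{et al.} \cite[Proposition 7]{ZON} used for state feedback with $K_I>0$.

\begin{proposition}
\label{pro4}
Let $R>0$, $K_P\ge0$ and $K_I\ge0$. The conclusion of Proposition \ref{pro3} holds if and only if
\begin{equation}
\label{ran}
g(K_Ix_c^\star+u^\star)=0\quad\text{for some }x_c^\star\in\rea^m .
\end{equation}
In that case $x(t)\to x^\star$ exponentially, at a rate that may depend on the initial conditions.
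\end{proposition}

\begin{proof}
Along a bounded solution with $x\to x^\star$ we have $\hat y\to0$ by Proposition \ref{pro1}, and therefore
\[
\dot{\tilde x}+g(K_Ix_c+u^\star)=\Lambda(u)\tilde x-gK_P\hat y\to0 .
\]
Integrating over $[t,t+1]$ and letting $t\to\infty$ shows that $-gu^\star$ belongs to the closed subspace $\im(gK_I)$. This is \eqref{ran}.

Conversely, under \eqref{ran} the input $-K_Ix_c^\star$ also satisfies \eqref{equ}. The controller does not involve $u^\star$, so we may assume $u^\star=-K_Ix_c^\star$. Then \eqref{err} and \eqref{key} remain valid, and $W$ is bounded on $[0,T)$. This bounds $\tilde x$, $K_I\tilde x_c$, $u$, $\dot x_c$ and the observer state, so $T=\infty$. It suffices to show that $\tilde x$ decays exponentially, for then $\dot x_c$ is integrable and $x_c$ is bounded.

Put $M:=gK_Ig^\top$ and $b:=gK_I\tilde x_c$. The signal $b$ is bounded and lies in $\im(gK_I^{1/2})=\im M$. By \eqref{err},
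\[
\dot{\tilde x}=\Lambda(u)\tilde x-gK_P\tilde y-b+O(e^{-at}),\qquad \dot b=MQ\tilde x+O(e^{-at}).
\]
Let $M^+$ be the pseudoinverse of $M$, so that $b^\top M^+M=b^\top$. From \eqref{ene}, Young's inequality and the bounds on $u$, $\tilde x$ and $b$, we obtain
\begin{align*}
\frac{d}{dt}\Big[H(\tilde x)+\tfrac12b^\top M^+b\Big]&\le-2aH(\tilde x)+ce^{-at},\\
\frac{d}{dt}\big[\tilde x^\top b\big]&\le-\tfrac12|b|^2+cH(\tilde x)+ce^{-at}.
\end{align*}
For small $\eta>0$, the quadratic form $V:=H(\tilde x)+\frac12b^\top M^+b+\eta\,\tilde x^\top b$ is positive definite on $\rea^n\times\im M$ and satisfies $\dot V\le-\kappa V+ce^{-at}$ for some $\kappa>0$. Hence $V$ and $\tilde x$ decay exponentially.
\end{proof}

\section{Conclusions and Future Work}
\label{sec6}

For $R>0$ and $K_I>0$, global regulation by the controller of \cite{BOB} follows from the dissipation of the converter and the boundedness of the parameter estimate. Excitation and the DREM identities make the estimate exact in finite time, but regulation does not require them.

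Like the propositions of \cite{BOB}, our results assume $R>0$ and an unsaturated input. They do not cover the \'Cuk converter simulated in that paper, whose dissipation matrix is singular and whose duty ratio is saturated. For singular $R$, the decay of $\Phi$ may depend on the input. Finding conditions under which it persists in closed loop is a natural next step.

\begin{thebibliography}{99}

\bibitem{ARA}
S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, Performance enhancement of parameter estimators via dynamic regressor extension and mixing, \emph{IEEE Trans. Automatic Control}, vol. 62, pp. 3546--3550, 2017.

\bibitem{BOB}
A. Bobtsov, R. Ortega, N. Nikolaev and W. He, A globally stable practically implementable PI passivity-based controller for switched power converters, arXiv:2005.01671, 2020. All references to statements of this paper are to the arXiv version.

\bibitem{HER}
M. Hernandez-Gomez, R. Ortega, F. Lamnabhi-Lagarrigue and G. Escobar, Adaptive PI stabilization of switched power converters, \emph{IEEE Trans. Control Systems Technology}, vol. 18, no. 3, pp. 688--698, 2010.

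\bibitem{JAA}
A. Jaafar, A. Alawieh, R. Ortega, E. Godoy and P. Lefranc, PI stabilization of power converters with partial state measurements, \emph{IEEE Trans. Control Systems Technology}, vol. 21, no. 2, 2013.

\bibitem{DREM}
R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi and A. Bobtsov, New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases, arXiv:1908.05125, 2019.

\bibitem{GPEBO}
R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain, Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors, arXiv:2003.10952, 2020.

\bibitem{PAN}
E. Panteley and A. Lor\'ia, On global uniform asymptotic stability of nonlinear time-varying systems in cascade, \emph{Systems \& Control Letters}, vol. 33, pp. 131--138, 1998.

\bibitem{SAC}
L. Sacchelli, L. Brivadis, V. Andrieu, U. Serres and J.-P. Gauthier, Dynamic output feedback stabilization of non-uniformly observable dissipative systems, arXiv:1911.07595, 2019.

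\bibitem{SAN}
S. R. Sanders and G. C. Verghese, Lyapunov-based control for switched power converters, \emph{IEEE Trans. Power Electronics}, vol. 7, no. 1, pp. 17--24, 1992.

\bibitem{ZON}
D. Zonetti, G. Bergna-Diaz, R. Ortega and N. Monshizadeh, PID passivity-based droop control of power converters: Large-signal stability, robustness and performance, arXiv:2101.05047, 2021.

\bibitem{BOOST}
\emph{Voltage control of the boost converter: PI vs. nonlinear passivity-based control}, arXiv:2505.23112, 2025.

\end{thebibliography}

\end{document}
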